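# Sharp Excitation Thresholds for Asymptotic Normality of Two-Step Quasi-Newton Identification Under Saturated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much excitation is needed for asymptotic normality of the two-step quasi-Newton algorithm of Zhang and Guo. For bounded regressors whose information matrix is stable in probability, they proved normality when the smallest eigenvalue $\lambda_k$ of the Gram matrix satisfies $\log^2k=o(\lambda_k)$. We obtain three results. (i) The condition $\log^2k=O(\lambda_k)$ is sufficient. (ii) No condition $\lambda_k\ge f(k)$ with $f(k)=o(\log^2k)$ is sufficient. Counterexamples exist in every dimension at least four, for i.i.d. noise and any fixed sensor whose mean response has nonzero curvature. They persist for any finite number of steps. (iii) If the information matrix is stable almost surely, then $\log k\log\log k=o(\lambda_k)$ is sufficient, and a two-dimensional example shows that no $f(k)=o(\log k\log\log k)$ is.

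## I. Introduction

Confidence regions for a recursive estimate usually rest on a central limit theorem. In a feedback system the regressors may excite some directions very weakly, so one needs to know how little excitation such a theorem can tolerate. We study this question for outputs observed through a saturation, which includes censored and binary-valued sensors. Throughout, regressors are bounded and $\lambda_k$ is the smallest eigenvalue of their Gram matrix at time $k$.

For linear observations the answer is classical. Lai and Wei [1] proved that least squares is strongly consistent if $\log k=o(\lambda_k)$. They also proved asymptotic normality when $\lambda_k\to\infty$ and the Gram matrix is *stable*, meaning equivalent in probability to a nonrandom sequence.

For binary observations, Zhang, Zhao and Guo [2] obtained consistency of a quasi-Newton recursion under the Lai–Wei condition. Zhang and Guo [3] treated general saturation with a two-step quasi-Newton (TSQN) algorithm, and proved asymptotic normality under stability and $\log^2k=o(\lambda_k)$. The same condition appears in their likelihood-based algorithm [4]. The efficiency results of [5] and [6] assume persistent excitation.

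The squared logarithm has no counterpart in the linear theory. It enters [3] through a triangle inequality for the linearization errors. This leaves three questions: a) Is it an artifact of the proof? b) Can further steps remove it? c) Does it depend on the sense in which stability is assumed? Our answers are as follows.

- The order $\log^2k$ is exact in dimension at least four. TSQN is asymptotically normal if $\log^2k=O(\lambda_k)$. For any smaller order, i.i.d. noise and a fixed curved sensor, there is a stable design on which its normalized error diverges along a subsequence.
- The same lower bound holds for any finite cascade of such steps, with any weights bounded above and away from zero.
- Under almost sure stability, the threshold for TSQN drops to $\log k\log\log k$. We prove sufficiency above this order and give a two-dimensional counterexample below it.

Several ingredients come from earlier work. The error decomposition is that of [3]. That feedback can inflate a self-normalized error to order $\log k$ is known from [1] and from Lattimore [7], and the rule we use for this is modeled on the self-tuning regulator (see [8]). Waiting for a large excursion of a random walk is an old device [9]. The new point of the constructions is that such an error can be produced without destroying stability, and then converted by the sensor's curvature into a lasting bias.

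Section II formulates the problem, Section III states the results, Section IV proves them, and Section V concludes.

## II. Problem Formulation

Consider the model
$$y_{k+1}=S_k(\phi_k^\top\theta+\varepsilon_{k+1}),\qquad \theta,\phi_k\in\mathbb R^m,$$
where $S_k(x)$ equals $L_k$ for $x<l_k$, equals $x$ on $[l_k,u_k]$, and equals $U_k$ for $x>u_k$.

### A. Notations and Assumptions

Write $\mathbb E_k$ for expectation given $\mathcal F_k$, and $\|x\|_A^2=x^\top Ax$. Let $G_k(x)$ and $\sigma_k(x)$ be the conditional mean and variance of $S_k(x+\varepsilon_{k+1})$. Put $\ell_k=\log(k+3)$ and
$$w_{k+1}=y_{k+1}-G_k(\phi_k^\top\theta),\qquad G_k[x,x']=\int_0^1G_k'((1-t)x+tx')\,dt.$$
The first three assumptions are those of [3]. Their bounds hold almost surely and may be random.

**Assumption 1.** The regressors are adapted and bounded. The parameter $\theta$ is interior to a known compact convex set $D$. A bounded adapted sequence $M_k\ge\sup_{x\in D}|\phi_k^\top x|$ is given.

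**Assumption 2.** The thresholds are known and adapted, $\sup l_k<\infty$, $\inf u_k>-\infty$, and $l_k-c_0\le L_k\le l_k\le u_k\le U_k\le u_k+c_0$ with $c_0$ square integrable.

**Assumption 3.** The noise is a square integrable martingale difference sequence with $\inf\mathbb E_k\varepsilon_{k+1}^2>0$ and $\sup\mathbb E_k|\varepsilon_{k+1}|^{2+\eta}<\infty$ for some $\eta\in(0,1]$. Each $G_k$ is known. On some interval $[-M,M]$ with $M>\sup M_k$, the derivatives $G_k'$ are Lipschitz and lie between two positive bounds, uniformly in $k$.

It is shown in [3, Appendix and proof of Theorem 3] that, for $|x|,|x'|\le M_k$,
$$\mathbb E_k|w_{k+1}|^{2+\eta}\le C,\quad C^{-1}\le\sigma_k(x)\le C,\quad|\sigma_k(x)-\sigma_k(x')|\le C|x-x'|^{1/2}.\tag{1}$$

With a fixed $J_0>0$, define
$$R_k=I+\sum_{i<k}\phi_i\phi_i^\top,\qquad J_k=J_0+\sum_{i<k}q_i\phi_i\phi_i^\top,\qquad q_i=\frac{G_i'(\phi_i^\top\theta)^2}{\sigma_i(\phi_i^\top\theta)},$$
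and let $\lambda_k=\lambda_{\min}(R_k)$.

**Definition 1.** The information is *stable in probability*, or *almost surely*, if there are nonrandom $\Delta_k>0$ with $\Delta_k^{-1}J_k\Delta_k^{-1}\to I$ in that sense.

This is equivalent to $\Delta_k^{-1}J_k^{1/2}\to I$, the form used in [3] (see the Appendix).

### B. Algorithm

Let $\Pi_A$ be the projection onto $D$ in the norm $\|\cdot\|_A$. A *step* with weights $b_k>0$ and slopes $\beta_k>0$ is a recursion
$$A_{k+1}=A_k+b_k\beta_k\phi_k\phi_k^\top,\qquad
\vartheta_{k+1}=\Pi_{A_{k+1}}\{\vartheta_k+b_kA_{k+1}^{-1}\phi_k[y_{k+1}-G_k(\phi_k^\top\vartheta_k)]\}.$$
Here $A_0>0$ and $\vartheta_0\in D$ are fixed, and $b_k,\beta_k$ are functions of the data available at time $k$. The step is *conservative* if $\beta_k\le\inf_{x\in D}G_k'(\phi_k^\top x)$. It is *anchored* at estimates $\bar\vartheta_k$ if $\beta_k=G_k[\phi_k^\top\vartheta_k,\phi_k^\top\bar\vartheta_k]$.

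**Definition 2.** A *cascade* consists of $r\ge2$ steps. The first is conservative, and each later step is anchored at the preceding one. The estimate of the last step is $\hat\theta_k$. A bar marks the quantities of an anchor.

The TSQN algorithm, as tuned in [3, Theorem 3], is the two-step cascade with
$$\bar b_k=\bar\beta_k=\min\Big\{\underline g_k,\frac1{1+2\overline g_k\phi_k^\top\bar A_k^{-1}\phi_k}\Big\},\qquad b_k=\frac{\beta_k}{\sigma_k(\phi_k^\top\hat\theta_k)},$$
where $\underline g_k$ and $\overline g_k$ are the extreme values of $G_k'$ on $[-M_k,M_k]$.

For any step, write
$$z_k=\vartheta_k-\theta,\quad x_k=\phi_k^\top z_k,\quad V_k=\|z_k\|_{A_k}^2,\quad\mathcal E_k=V_k+\sum_{i<k}x_i^2.$$
By [3, Lemma 1 and its proof], TSQN satisfies
$$\mathcal E_k+\bar{\mathcal E}_k=O(\ell_k)\quad\text{a.s.}\tag{2}$$

The counterexamples lie in the following special case.

**Assumption 4.** The sensor is fixed and the noise is i.i.d., with $\varepsilon_{k+1}$ independent of $\mathcal F_k$, so that $G_k=G$ and $\sigma_k=\sigma$. A *design* is an adapted sequence with $\|\phi_k\|\le2$. Assumptions 1–3 hold with $M_k\equiv2\max_{x\in D}\|x\|$ and nonrandom bounds. All weights and slopes lie in a fixed compact subset of $(0,\infty)$.

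For TSQN the last requirement follows from the others.

## III. Main Results

### A. Sufficient excitation

**Theorem 1.** Let Assumptions 1–3 hold, together with one of the following:

(i) the information is stable in probability and $\log^2k=O(\lambda_k)$ a.s.;

(ii) the information is stable almost surely and $\log k\log\log k=o(\lambda_k)$ a.s.

Then the TSQN estimate satisfies $J_k^{1/2}(\hat\theta_k-\theta)\xrightarrow{d}N(0,I)$.

### B. Lower bounds

Call $f$ an *excitation level* if it is nondecreasing and concave, $\log k=o(f(k))$, and $f(k)=o(\log^2k)$. By taking concave majorants, every $o(\log^2k)$ sequence is bounded above by an excitation level. Likewise, every $o(\log k\log\log k)$ sequence is bounded above by a level that is $o(\log k\log\log k)$.

**Theorem 2.** Let Assumption 4 hold with $m\ge4$. Suppose that, for some unit vector $e_1$, the function $G$ is $C^2$ near $e_1^\top\theta$ and $G''(e_1^\top\theta)\ne0$. Fix any cascade, any excitation level $f$, and any $\psi(k)=o(\log k/\sqrt{f(k)})$. Then there are a randomized design and nonrandom times $N_j\to\infty$ such that the information is stable in probability, $\lambda_k\ge f(k)$ for all large $k$, and almost surely
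$$\|J_{N_j}^{1/2}(\hat\theta_{N_j}-\theta)\|\ge\psi(N_j)\quad\text{for all large }j.$$

Since $\psi$ may tend to infinity, asymptotic normality fails. Along $N_j$, the coverage of the usual confidence ellipsoids then tends to zero, although TSQN is strongly consistent by (2).

**Theorem 3.** Let Assumption 4 hold with $m=2$ and $\theta=0$. Suppose that $G$ is $C^2$ near $0$ and $G''(0)\neq0$. For every excitation level $f(k)=o(\log k\log\log k)$, there are a design and nonrandom times $N_j\to\infty$ such that the information is stable almost surely, $\lambda_k\ge f(k)$ for all large $k$, and TSQN satisfies $\|J_{N_j}^{1/2}(\hat\theta_{N_j}-\theta)\|\to\infty$ a.s.

**Remark 1.** With Gaussian noise and a nonconstant sensor having a finite threshold, $G$ is analytic and not affine. The curvature condition of Theorem 2 then holds at every $\theta\ne0$. At $\theta=0$ it holds for the ReLU sensor and for a binary sensor with nonzero threshold. The design depends on $\theta$ and on the cascade.

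**Remark 2.** For a binary sensor the score is $(G'/\sigma)(y-G)$. The algorithm of [4] is then a two-step cascade with different weights, so Theorem 2 applies to it.

**Remark 3.** The lower bounds concern these recursions and not all estimators. For a binary sensor with Gaussian noise, the log-likelihood is concave. The standard convexity argument [10] gives asymptotic normality of the offline maximum likelihood estimate from stability and $\lambda_k\to\infty$ alone.

## IV. Proofs of the Main Results

For any step, let $\xi_k=G_k[\phi_k^\top\vartheta_k,\phi_k^\top\theta]$, and define the linearization error $\rho_k=(\beta_k-\xi_k)x_k$.

**Lemma 1.** Every step satisfies
$$V_{k+1}\le V_k-b_k\xi_kx_k^2+b_k\rho_kx_k+2b_kx_kw_{k+1}+b_k^2\phi_k^\top A_{k+1}^{-1}\phi_k(w_{k+1}-\xi_kx_k)^2.\tag{3}$$
If $\vartheta_{k+1}$ is interior to $D$, then equality holds in (3), and
$$A_{k+1}z_{k+1}=A_kz_k+b_k\phi_k(w_{k+1}+\rho_k).\tag{4}$$
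An anchored step satisfies $|\rho_k|\le C|\bar x_kx_k|$. If moreover $G_k=G$ is $C^2$ near a fixed value $s=\phi_k^\top\theta$, then
$$\rho_k=\big(\tfrac12G''(s)+o(1)\big)\bar x_kx_k\quad\text{as }x_k,\bar x_k\to0.\tag{5}$$

*Proof.* Before projection the error is $z_k+b_kA_{k+1}^{-1}\phi_k(w_{k+1}-\xi_kx_k)$. The projection is nonexpansive, and it is inactive when its value is interior. Expanding gives (3) and (4). The remaining claims follow from
$$\beta_k-\xi_k=\int_0^1\big[G_k'(s+(1-t)x_k+t\bar x_k)-G_k'(s+(1-t)x_k)\big]dt.\qquad\blacksquare$$

### A. Proof of Theorem 1

In this subsection $C$ denotes an almost surely finite random constant. Put
$$h_i=\phi_i^\top R_i^{-1}\phi_i,\qquad\omega_{k,i}=\|R_k^{-1/2}\phi_i\|\,h_i\sqrt{\lambda_i}\quad(i<k).$$

**Lemma 2.** For every $p>1$, $\sum_ih_i^p<\infty$. For $0<\delta\le1$,
$$\sum_{i<k:\ \lambda_i\le\delta\lambda_k}\omega_{k,i}\le C\delta^{1/6}.\tag{6}$$

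*Proof.* We start with a form of the potential inequality of [11]. Let $X_i=R_i+aI$ with $a\ge0$. Jensen's inequality and the convexity of $X\mapsto\operatorname{tr}X^{1-p}$ give
$$(\phi_i^\top X_{i+1}^{-1}\phi_i)^p\le C\phi_i^\top X_{i+1}^{-p}\phi_i\le C\big(\operatorname{tr}X_i^{1-p}-\operatorname{tr}X_{i+1}^{1-p}\big).$$
Since $X_{i+1}\le CX_i$, summation yields
$$\sum_{i\ge t}(\phi_i^\top X_i^{-1}\phi_i)^p\le C(\lambda_t+a)^{1-p}.\tag{7}$$
This proves the first claim.

As $R_k\ge(R_i+\lambda_kI)/2$, (7) with $p=3/2$ and $a=\lambda_k$ gives $\sum_{i<k}\|R_k^{-1/2}\phi_i\|^3\le C\lambda_k^{-1/2}$. Over the indices with $2^j\le\lambda_i<2^{j+1}$, (7) also gives $\sum h_i^{3/2}\le C2^{-j/2}$. By Hölder's inequality, these indices contribute at most
$$C2^{j/2}\lambda_k^{-1/6}2^{-j/3}=C(2^j/\lambda_k)^{1/6}$$
to the sum of the $\omega_{k,i}$. Summing over $2^j\le\delta\lambda_k$ proves (6). ∎

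Under either hypothesis of Theorem 1, (2) shows that both estimates converge to $\theta$. Hence (4) holds eventually, and the second step satisfies
$$A_kz_k=Y_k+B_k+O(1),\qquad Y_k=\sum_{i<k}b_i\phi_iw_{i+1},\quad B_k=\sum_{i<k}b_i\phi_i\rho_i.\tag{8}$$
By (1) and consistency, $b_k\beta_k/q_k\to1$ and $b_k^2\mathbb E_kw_{k+1}^2/q_k\to1$. Since $\lambda_k\to\infty$, it follows that $J_k^{-1/2}A_kJ_k^{-1/2}\to I$ a.s., and likewise for the predictable covariance of $Y_k$.

Also $\sum_{i<k}\|\Delta_k^{-1}\phi_i\|^{2+\eta}=O_p(\|\Delta_k^{-1}\|^\eta)\to0$. The martingale central limit theorem gives $\Delta_k^{-1}Y_k\xrightarrow{d}N(0,I)$, and therefore
$$J_k^{1/2}A_k^{-1}Y_k\xrightarrow{d}N(0,I).\tag{9}$$
Put $W_k=\|A_k^{-1/2}Y_k\|^2$ and $Z_k=\|A_k^{-1/2}B_k\|$. It remains to show that $Z_k\to0$ in probability.

**Lemma 3.** In case (i), $\max_{i\le k}W_i=o_p(\ell_k)$. In case (ii), $W_k=O(\log\ell_k)$ a.s.

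*Proof.* Let $d_k=\log\det\Delta_k^2$. The sequence $\log\det J_k$ diverges, is $O(\ell_k)$, and has increments tending to zero. By stability, $d_k$ has the same three properties. The nonrandom times $t_j=\min\{k:d_k\ge j\}$ therefore satisfy $d_{t_j}=j+o(1)$.

*Case (i).* With $\zeta_i=\phi_i^\top A_i^{-1}Y_i$ and $\tilde h_i=\phi_i^\top A_i^{-1}\phi_i$, the matrix inversion formula gives
$$W_{i+1}-W_i=\frac{-b_i\beta_i\zeta_i^2+2b_i\zeta_iw_{i+1}+b_i^2\tilde h_iw_{i+1}^2}{1+b_i\beta_i\tilde h_i}.$$
After centering $w_{i+1}^2$, the last terms form a convergent series, by (M1) of the Appendix and $\sum h_i^{1+\eta/2}<\infty$. The middle terms sum to $o(\sum\zeta_i^2)+O(1)$. Moreover $\tilde h_i\le C\log(\det J_{i+1}/\det J_i)$.

Since $W_k\ge0$, we obtain first $\sum_{i<k}\zeta_i^2=O(\ell_k)$ and then, uniformly in $t\le i\le k$,
$$W_i\le W_t+C\log(\det J_i/\det J_t)+o(\ell_k).$$
Fix $K$, and take as checkpoints $0$ and the times $t_{u\lceil d_k/K\rceil}$, $1\le u\le K$. At each checkpoint $W=O_p(1)$ by (9). If $t$ is the last checkpoint not exceeding $i\le k$, stability and monotonicity give $\log(\det J_i/\det J_t)\le d_k/K+O_p(1)$, uniformly in $i$. Thus $\max_{i\le k}W_i\le C\ell_k/K+o_p(\ell_k)$, with $C$ independent of $K$. Let $K\to\infty$.

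*Case (ii).* Fix $a$ with $1/(2+\eta)<a<1/2$. Define $Y_k'$ like $Y_k$, but with $w_{i+1}$ replaced by the conditionally centered version of $w_{i+1}1\{|w_{i+1}|\le h_i^{-a}\}$. Since $\sum h_i^{a(2+\eta)}<\infty$, the conditional Borel–Cantelli lemma shows that truncation occurs finitely often. Hence
$$\|R_k^{-1/2}(Y_k-Y_k')\|\le C+C\sum_ih_i^{1/2+a(1+\eta)}\le C.$$

Consider a coordinate of the martingale $\Delta_{t_j}^{-1}Y_k'$, $k\le t_j$. Its increments have the predictable bounds
$$2b_i\|\Delta_{t_j}^{-1}\phi_i\|h_i^{-a}\le C\|R_{t_j}^{-1/2}\phi_i\|^{1-2a}\le C\lambda_{t_j}^{a-1/2}\le Cj^{a-1/2}.$$
Almost surely, for large $j$, these bounds are below $1/\log j$ and the predictable variance is below $2$. Stop the martingale just before either condition fails. By Freedman's inequality, its absolute value exceeds $4\sqrt{\log j}$ with probability at most $2j^{-2}$.

Consequently $\max_{k\le t_j}\|\Delta_{t_j}^{-1}Y_k'\|^2=O(\log j)$ a.s. For $t_{j-1}\le k\le t_j$ we have $J_{t_j}\le(\det J_{t_j}/\det J_k)J_k\le CJ_k$ and $j\le C\ell_k$. The claim follows. ∎

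*Proof of Theorem 1.* Lemma 1 and (2) give $|\rho_i|\le Ch_i\sqrt{\ell_iV_i}$. Together with (8), this yields
$$Z_k\le C\sum_{i<k}\omega_{k,i}\sqrt{\ell_iV_i/\lambda_i},\qquad\sqrt{V_i}\le\sqrt{W_i}+Z_i+C.\tag{10}$$

In case (i), $\ell_iV_i/\lambda_i\le C$ by (2), so $Z_k\le C$ by (6). Splitting the sum at $\lambda_i=\delta\lambda_k$ now gives
$$Z_k\le C\delta^{1/6}+C\Big(\frac{1+\max_{i\le k}W_i}{\delta\ell_k}\Big)^{1/2}.$$
Apply Lemma 3 and then let $\delta\to0$.

In case (ii), Lemma 3 and (10) give $Z_k\le\sum_{i<k}\omega_{k,i}\epsilon_i(1+Z_i)$ with $\epsilon_i\to0$ a.s. The row sums of $\omega$ are bounded, and $\omega_{k,i}\to0$ for fixed $i$. Hence $Z_k\le o(1)(1+\max_{i<k}Z_i)$. Thus $Z_k$ is bounded and tends to zero. ∎

### B. The structure of the counterexamples

Assumption 4 is now in force. The constants $c,C>0$ are nonrandom and depend only on the system and the cascade.

**Lemma 4.** For every design, every step and every stopping time $\kappa\le N$, we have $\mathbb E\mathcal E_\kappa\le C\ell_N$. In particular, $P(\max_{k\le N}\mathcal E_k>x)\le C\ell_N/x$.

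*Proof.* For a conservative step, $\rho_kx_k\le0$. For an anchored step, boundedness of $x_k$ gives $\rho_kx_k\le\xi_kx_k^2/2+C\bar x_k^2$. So (3) implies
$$\mathbb E_kV_{k+1}\le V_k-cx_k^2+C\bar x_k^2+C\phi_k^\top A_{k+1}^{-1}\phi_k,$$
without the term $\bar x_k^2$ for the first step. The last terms sum to at most $C\log(\det A_N/\det A_0)\le C\ell_N$. Use optional stopping and induction on the step. For the second claim, stop when $\mathcal E_k$ first exceeds $x$. ∎

**Lemma 5.** Suppose a regressor $\phi\neq0$ is repeated $\nu$ times from a stopping time $t$. Assume that $\nu\to\infty$ is nonrandom and that $h=\phi^\top A_t^{-1}\phi\le C/\nu$. If the projection is inactive, then uniformly in $t\le k\le t+\nu$,
$$z_k-z_t=h^{-1}\big(\phi^\top z_k-\phi^\top z_t\big)A_t^{-1}\phi,\qquad\phi^\top z_k=\pi_k\phi^\top z_t+O_p(\nu^{-1/2}),$$
where $c\le\pi_k\le1$ and $\pi_{t+\nu}\le\exp(-c\nu h)$.

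*Proof.* Each $A_k^{-1}\phi$ is parallel to $A_t^{-1}\phi$, which gives the first identity. Put $\tilde h_k=\phi^\top A_k^{-1}\phi$. Since $1/\tilde h_{k+1}=1/\tilde h_k+b_k\beta_k$, we have $ch\le\tilde h_k\le h$. Also
$$\phi^\top z_{k+1}=(1-b_k\xi_k\tilde h_{k+1})\phi^\top z_k+b_k\tilde h_{k+1}w_{k+1}.$$
Take $\pi_k=\prod_{t\le i<k}(1-b_i\xi_i\tilde h_{i+1})$. By Abel summation, the noise contribution is at most twice the maximum of $|\sum b_i\tilde h_{i+1}w_{i+1}|$. By Doob's inequality this is $O_p(\nu^{-1/2})$. ∎

Extend $e_1$ to an orthonormal basis $e_1,\dots,e_m$, and let superscripts denote coordinates in it. Both designs are built from *epochs*. An epoch starts at a fixed time $n_*$, after any past design. It has a small parameter $\tau$ and a large integer parameter $T$, and it ends at a time $N$ that is a fixed power of $T$. Put
$$L=\log T,\qquad\Lambda=\lceil f(N)\rceil+1,$$
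so that $L=o(\Lambda)$ and $\Lambda=o(L^2)$. Every epoch has three properties.

1. It has an *opening*, which cycles through $e_1,\dots,e_m$ until time $n_0=n_*+m\Lambda$.
2. It later has a *probe*, which repeats $\phi_k=e_1$ exactly $\lfloor\tau\Lambda\rfloor$ times from a stopping time $2n$.
3. Its other regressors satisfy $|\phi_k^{(1)}|\le T^{-1/3}$ and $\sum(\phi_k^{(1)})^2\le3\tau\Lambda$.

The symbols $O$, $O_p$ and "w.h.p." (with probability tending to one) refer to $T\to\infty$, with the other parameters fixed.

**Lemma 6.** Let $n_1=n_*+m\lceil\sqrt\Lambda\rceil$.

(a) For every step, $\max_{n_1\le k\le N}\|z_k\|\to0$ in probability. In particular, w.h.p. the projection is inactive there. Also $e_1^\top A_{n_0}z_{n_0}=O_p(\sqrt{\Lambda\log\Lambda})$.

(b) For the last step, uniformly in $n_0\le k\le N$,
$$e_1^\top A_kz_k=\sum_{i<k,\ i\text{ in the probe}}b_i\rho_i+O_p(\sqrt\Lambda).$$

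(c) Suppose $G$ is $C^2$ near $e_1^\top\theta$ with $G''(e_1^\top\theta)\ne0$, and let $a,\bar a\to\infty$ be nonrandom. On the event that the last step and its anchor satisfy $\sqrt\Lambda|z_{2n}^{(1)}|\ge a$ and $\sqrt\Lambda|\bar z_{2n}^{(1)}|\ge\bar a$, w.h.p.
$$\|J_N^{1/2}z_N\|\ge c\tau a\bar a/\sqrt\Lambda-O_p(1).$$

*Proof.* (a) On $[n_1,n_0]$ we have $\lambda_k\ge\sqrt\Lambda$, and Lemma 4 gives $\max\mathcal E_k=O_p(\log\Lambda)$. On $[n_0,N]$ we have $\lambda_k\ge\Lambda$ and $\max\mathcal E_k=O_p(L)$. This proves the first claim. The second follows from $|e_1^\top A_kz_k|^2\le A_k^{(11)}V_k$ and $A_k^{(11)}\le C\Lambda$.

(b) Sum the first coordinate of (4) from $n_1$. The initial term is $O(\sqrt\Lambda)$ because $D$ is bounded. The martingale has variance at most $C\Lambda$, so its maximum is $O_p(\sqrt\Lambda)$. Since $|\rho_i|\le C(x_i^2+\bar x_i^2)$, the linearization errors contribute $O_p(\log\Lambda)$ in the opening. Outside the opening and the probe they contribute $O_p(T^{-1/3}L)$.

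(c) Apply Lemma 5 to the probe, where $h\le C/\Lambda$. W.h.p., $x_i$ and $\bar x_i$ keep their signs throughout, with absolute values at least $ca/\sqrt\Lambda$ and $c\bar a/\sqrt\Lambda$. By (5) and (a), the $\rho_i$ in the probe have a common sign, and $|\sum b_i\rho_i|\ge c\tau a\bar a$. Now use (b) and $|e_1^\top A_Nz_N|\le C\sqrt\Lambda\,\|J_N^{1/2}z_N\|$. ∎

*Joining the epochs.* Epoch $j$ starts at $N_{j-1}$, with $N_0=0$. It uses $\tau_j=2^{-j}\tau_0$ for a small constant $\tau_0$. The parameter $T_j\ge1/\tau_j$ is chosen last, as large as needed.

From the end of the $j$th opening until $N_j$, we have $\lambda_k\ge\Lambda_j\ge f(k)$. During the next opening,
$$\lambda_k\ge\Lambda_j+\lfloor(k-N_j)/m\rfloor\ge f(k)$$
for large $j$, because the increments of $f$ tend to zero. So the required excitation always holds.

Each construction modifies a nonrandom *nominal* design with the same openings. Let $\Delta_k^2$ be the matrix $J_k$ of the nominal design. Let $\Gamma_{j,k}$ be the contribution of epoch $j$ to $J_k-\Delta_k^2$. Whenever
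$$\|\Delta_k^{-1}\Gamma_{j,k}\Delta_k^{-1}\|\le C\sqrt{\tau_j}\quad\text{for all }j,\tag{11}$$
we have
$$\|\Delta_k^{-1}J_k\Delta_k^{-1}-I\|\le C\sum_j\min\{\sqrt{\tau_j},\,N_j\|\Delta_k^{-2}\|\}.\tag{12}$$
The right side is nonrandom and tends to zero by dominated convergence.

### C. Proof of Theorem 2

The design inflates the error in well-excited directions, moves part of it to the weak direction $e_1$, and then probes. All this happens in a randomly chosen slot, so any fixed time is unlikely to see it.

Let $H=e_1^\perp$, fix an integer $K$, and take $N=T^{2K+2}$. After the opening, the nominal design cycles through $e_2,\dots,e_m$. Draw $s$ uniformly from $\{1,\dots,K\}$, independently of the noise and of other epochs. The *active slot* is $[T^{2s},T^{2s+2})$. Put $n=T^{2s+1}$. We modify the nominal design on $[n/T,2n)$ as described below, and start the probe at $2n$.

Stages 1 and 2 apply to both the last step and its anchor.

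*Stage 1: inflation.* For $n/T\le k<n$, choose a unit vector $\phi_k\in H$ orthogonal to $z_k$ and $\bar z_k$. This is possible because $\dim H\ge3$. Then $x_k=0$. Equality in (3) and $\|A_{k+1}\|\le Ck$ give, w.h.p.,
$$V_n\ge c\sum_{k=n/T}^{n-1}\frac{w_{k+1}^2}{k}\ge cL.\tag{13}$$
For the last inequality, (1) gives $\mathbb E_k\min(w_{k+1}^2,C)\ge c$, and Chebyshev's inequality applies to the truncated sum.

Until time $n$, every regressor of the epoch equals $e_1$ or lies in $H$. Thus $R=I+\sum_{n_*\le i<n}\phi_i\phi_i^\top$ is block diagonal, and $cR\le A_n\le CR$ for large $T$. Moreover,
$$A_ne_1=\alpha e_1+\zeta,\qquad c\Lambda\le\alpha\le C\Lambda,\quad\|\zeta\|=O(1).\tag{14}$$
By (4), $e_1^\top A_kz_k$ is constant on $[n_0,n]$ w.h.p. Lemma 6(a) and (14) then give $\Lambda(z_n^{(1)})^2=O_p(\log\Lambda)=o_p(L)$. By (13), the component $z_n^H$ of $z_n$ in $H$ therefore satisfies $\|z_n^H\|_R^2\ge cL$ w.h.p.

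*Stage 2: transfer.* Let $p=z_n^H/\|z_n^H\|_R$, and define $\bar p$ likewise. Put $v=\frac12R(p\pm\bar p)$, with the sign chosen so that $\pm p^\top R\bar p\ge0$. If either component vanishes, put $v=0$. Then $v\in H$, $v^\top R^{-1}v\le1$ and $\|v\|^2\le n+1$. W.h.p.,
$$v^\top R^{-1}v\ge\tfrac12,\qquad|v^\top z_n|\ge\tfrac12\|z_n^H\|_R,\qquad|v^\top\bar z_n|\ge\tfrac12\|\bar z_n^H\|_R.$$
On $[n,2n)$, repeat the regressor
$$\phi=n^{-1/2}\big(v+\sqrt{\tau\Lambda}\,e_1\big).$$
For large $T$ it has norm at most $2$, and property 3 holds.

We always have $h=\phi^\top A_n^{-1}\phi\le C/n$. W.h.p. also $h\ge c/n$ and $|\phi^\top z_n|\ge c\sqrt{L/n}$. Lemma 5 then gives $|\phi^\top(z_{2n}-z_n)|\ge c\sqrt{L/n}$. By (14),
$$\alpha\,e_1^\top A_n^{-1}\phi=\sqrt{\tau\Lambda/n}-\zeta^\top A_n^{-1}\phi=\sqrt{\tau\Lambda/n}+O\big((\Lambda n)^{-1/2}\big),$$
so $e_1^\top A_n^{-1}\phi\ge c\sqrt{\tau/(\Lambda n)}$. Since $z_n^{(1)}=o_p(\sqrt{L/\Lambda})$, the first identity of Lemma 5 yields, w.h.p.,
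$$|z_{2n}^{(1)}|\ge c\sqrt{\tau L/\Lambda},\qquad|\bar z_{2n}^{(1)}|\ge c\sqrt{\tau L/\Lambda}.$$

*Stage 3: the probe.* Apply Lemma 6(c) with $a=\bar a=c\sqrt{\tau L}$. Since $L/\sqrt\Lambda\to\infty$, w.h.p.
$$\|J_N^{1/2}z_N\|\ge\frac{c\tau^2}{K}\,\frac{\log N}{\sqrt{f(N)}}.\tag{15}$$
In epoch $j$ take $K=j$. Choose $T_j$ so that (15) fails with probability at most $2^{-j}$ and its right side exceeds $\psi(N_j)$. The Borel–Cantelli lemma gives the claimed error bound.

*Stability.* Up to the start of the active slot, $\Gamma_{j,k}=0$. At most $3n$ regressors are modified, and their squared first coordinates sum to at most $2\tau\Lambda$. With $P_H$ the orthogonal projector onto $H$, we have $\phi\phi^\top\le2(\phi^{(1)})^2e_1e_1^\top+8P_H$. Hence
$$\pm\Gamma_{j,k}\le C(\tau\Lambda e_1e_1^\top+nP_H).$$
The active slot ends at time $nT$, and from then on
$$\Delta_k^2\ge c(\Lambda e_1e_1^\top+nTP_H).$$
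The norm in (11) is then at most $C(\tau_j+1/T_j)$. So (11) holds unless $k$ lies inside an active slot. For a fixed $k$ in epoch $j$, that event has probability at most $1/j$. By (12), the information is stable in probability. ∎

### D. Proof of Theorem 3

No visible departure from the nominal design is now allowed. We bias the first step through its conservative slope, and wait for a chance excursion of the second step.

Take $N=T^5$, with nominal regressor $e_2$ after the opening. Since $\theta=0$, the variables $w_{k+1}=y_{k+1}-G(0)$ are i.i.d. Put $\Sigma_k=\sum_{i<k}w_{i+1}$. Let $n$ be the first $k\in[T^3,T^4]$ with
$$|\Sigma_k|\ge\tfrac13\sqrt{\sigma(0)k\log L},\tag{16}$$
and put $n=T^4$ if there is none.

Such a $k$ exists w.h.p. Indeed, the interval contains at least $L$ disjoint blocks $[t,2t)$. By the Berry–Esseen bound, each of the independent increments $\Sigma_{2t}-\Sigma_t$ exceeds $\sqrt{\sigma(0)t\log L}$ with probability at least $L^{-2/3}$. When this happens, (16) holds at $t$ or at $2t$.

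The probe starts at $2n$. Outside the opening and the probe, take $\phi_k=e_2+\gamma_ke_1$, where
$$\gamma_k=\begin{cases}-\operatorname{sgn}(\bar z_k^{(2)})\sqrt{\tau\Lambda/(Lk)},&T\le k<T^2,\\ \tau\sqrt{\Lambda/n},&n\le k<2n,\\ 0,&\text{otherwise},\end{cases}$$
and $\operatorname{sgn}0=1$. Property 3 holds for large $T$.

For small $\tau$, the inequality $(\gamma u+v)^2\ge v^2/2-\gamma^2u^2$ shows that $A_k,\bar A_k\ge c\operatorname{diag}(\Lambda,k)$ on $[T,2n]$. By Lemma 4, outside an event of probability $C\sqrt\tau$, we have $\max_{k\le N}\bar{\mathcal E}_k\le\tau^{-1/2}L$. We work on this event, where
$$|\bar z_k^{(1)}|\le C\tau^{-1/4}\sqrt{L/\Lambda},\qquad|\bar z_k^{(2)}|\le C\tau^{-1/4}\sqrt{L/k}\qquad(T\le k\le2n).\tag{17}$$
The remaining estimates hold on it up to an event of probability $o(1)$.

*The first step.* For $T\le k\le T^2$, we have $|\bar A_k^{(12)}|\le C\sqrt{\tau\Lambda k/L}$, and (17) gives
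$$|\bar x_k-\bar z_k^{(2)}|\le C\tau^{1/4}k^{-1/2}.\tag{18}$$
Put
$$\bar\Sigma_k=\sum_{T\le i<k}\bar b_iw_{i+1},\qquad\Xi=\sum_{T\le k<T^2}k^{-1/2}|\bar z_k^{(2)}|.$$
Summing the second coordinate of (4) from $T$ gives
$$|\bar\Sigma_k|\le Ck|\bar z_k^{(2)}|+C\sum_{T\le i<k}|\bar z_i^{(2)}|+C\tau^{1/4}\sqrt k+C\tau^{-1/4}\sqrt{TL}.$$
Multiply by $k^{-3/2}$ and sum, to obtain
$$\sum_{T\le k<T^2}k^{-3/2}|\bar\Sigma_k|\le C\Xi+C\tau^{1/4}L+O(\sqrt L).\tag{19}$$

The left side of (19) is at least $cL$ w.h.p. To see this, for $t=3^iT$ with $3t\le T^2$, let
$$X_t=t^{-3/2}\sum_{k=t}^{2t-1}|\bar\Sigma_{k+t}-\bar\Sigma_k|.$$
The left side of (19) dominates $c\sum_tX_t$. Given $\mathcal F_t$, each increment in $X_t$ has $L^2$ norm at least $c\sqrt t$. By Burkholder's inequality its $L^{2+\eta}$ norm is at most $C\sqrt t$. Hölder's inequality therefore gives $\mathbb E_tX_t\ge c$, while $\mathbb E_tX_t^2\le C$. As $X_t$ is $\mathcal F_{3t}$-measurable, Chebyshev's inequality proves the claim. Thus $\Xi\ge cL$ if $\tau_0$ is small enough.

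Since $G''(0)\ne0$, we have $G'(0)>\underline g\ge\bar\beta_k$. By Lemma 6(a), $c\le\bar\xi_k-\bar\beta_k\le C$ after the opening. The sign of $\gamma_k$ and (18) now give
$$\sum_{T\le k<T^2}\bar b_k\gamma_k\bar\rho_k\ge\sqrt{\tau\Lambda/L}\,\big(c\Xi-C\tau^{1/4}L\big)\ge c\sqrt{\tau\Lambda L}.$$

Sum the first coordinate of (4) from $n_0$ to $2n$. The initial term and the martingale are $O_p(\sqrt{\Lambda\log\Lambda})$. By Cauchy–Schwarz, the linearization errors on $[n,2n)$ contribute at most $C\tau^{3/4}\sqrt{\Lambda L}$. Since $n\ge T^3$, both steps satisfy
$$c\tau\sqrt{\Lambda n}\le A_{2n}^{(12)}\le C\tau\sqrt{\Lambda n}.\tag{20}$$
By (17), therefore, $|\bar A_{2n}^{(12)}\bar z_{2n}^{(2)}|\le C\tau^{3/4}\sqrt{\Lambda L}$. For small $\tau_0$ we conclude that
$$\bar z_{2n}^{(1)}\ge c\sqrt{\tau L/\Lambda}.\tag{21}$$

*The second step.* Let $b=G'(0)/\sigma(0)$. By (1), $(b_i-b)^2\le C(|x_i|+|\bar x_i|)$. Lemma 4 gives $\mathbb E\sum_{i<N}(b_i-b)^2\le C\sqrt{NL}=o(T^3)$. By Doob's inequality, the partial sums of $(b_i-b)w_{i+1}$ are uniformly $o_p(\sqrt n)$.

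The linearization errors sum to $O_p(L)$, and $\Sigma_{2n}-\Sigma_n=O_p(\sqrt n)$ because $n$ is a stopping time. Summing the second coordinate of (4) from $n_0$, and using (16), we get
$$|e_2^\top A_{2n}z_{2n}|=b|\Sigma_n|+O_p(\sqrt n)\ge c\sqrt{n\log L}.$$
Lemma 6(b) gives $e_1^\top A_{2n}z_{2n}=O_p(\sqrt\Lambda)$. Cramer's rule, (20) and $\det A_{2n}\le C\Lambda n$ then yield
$$|z_{2n}^{(1)}|\ge c\tau\sqrt{\log L/\Lambda}.\tag{22}$$

*The probe.* By (21), (22) and Lemma 6(c), with probability at least $1-C\sqrt\tau-o(1)$,
$$\|J_N^{1/2}z_N\|\ge c\tau^{5/2}\sqrt{L\log L/\Lambda}-O_p(1).$$
The first term diverges, because $\Lambda=o(L\log L)$. Choose $T_j$ so that $\|J_{N_j}^{1/2}z_{N_j}\|\ge j$ outside an event of probability $C\sqrt{\tau_j}$. These probabilities are summable, so the normalized error diverges almost surely.

*Stability.* Here $q_i$ is constant. Let $k'$ be the number of samples of epoch $j$ taken after its opening and before time $k$. If $k'=0$, then $\Gamma_{j,k}=0$. Otherwise $\Delta_k^2\ge c\operatorname{diag}(\Lambda,\Lambda+k')$. In absolute value, the diagonal entries of $\Gamma_{j,k}$ are at most $C\tau\Lambda$, and its off-diagonal entry is at most $C\sqrt{\tau\Lambda k'}$. Thus (11) holds on every sample path, and (12) gives almost sure stability. ∎

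## V. Conclusion

The squared logarithm in the central limit theorem of [3] is a property of the algorithm. Under stability in probability, little-$o$ can be replaced by big-$O$. In dimension at least four, neither more steps nor other bounded weights lower the order for a curved sensor. Almost sure stability lowers the order for TSQN to $\log k\log\log k$, and in general no further.

Two cases are not settled here: the exact threshold under stability in probability in dimensions two and three, and the boundary case $\lambda_k\asymp\log k\log\log k$ under almost sure stability.

## Appendix

*The two forms of stability.* If $\Delta^{-1}J^{1/2}\to I$, multiplying by the transpose gives $E:=\Delta^{-1}J\Delta^{-1}-I\to0$. Conversely, suppose $E\to0$. Put $X=J^{1/2}-\Delta$ and $F=E\Delta J^{-1/2}$. Then $F\to0$ and $\Delta X+XJ^{1/2}=\Delta FJ^{1/2}$. For eigenvectors $u$ of $\Delta$ and $v$ of $J^{1/2}$, with eigenvalues $\alpha$ and $\beta$,
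$$u^\top\Delta^{-1}Xv=\frac{\beta}{\alpha+\beta}\,u^\top Fv.$$
Hence the Frobenius norm of $\Delta^{-1}J^{1/2}-I$ is at most that of $F$.

*Standard results used.*

(M1) [1], [12]. Let $w_k$ be martingale differences with $\sup\mathbb E_k|w_{k+1}|^p<\infty$ a.s. for some $1<p\le2$, and let $f_k$ be adapted. Then $\sum f_kw_{k+1}$ converges a.s. on $\{\sum|f_k|^p<\infty\}$. For $p=2$, its partial sums are $o(\sum f_k^2)+O(1)$ a.s.

(M2) [12]. Suppose the conditional covariances of a martingale difference array sum to $I+o_p(1)$, and its conditional absolute moments of order $2+\eta$ sum to $o_p(1)$. Then the row sums converge in law to $N(0,I)$.

(M3) Freedman [13]. Suppose a martingale starts at zero, has increments bounded by $a$, and has predictable variance at most $v$. Then its absolute value reaches $x$ with probability at most $2\exp\{-x^2/(2v+2ax)\}$.

(M4) Burkholder [12] and Berry–Esseen [14]. A sum of $t$ martingale differences with bounded moments of order $2+\eta$ has $L^{2+\eta}$ norm $O(\sqrt t)$. If the terms are i.i.d. and nondegenerate, the distribution function of the standardized sum is within $O(t^{-\eta/2})$ of the normal one.

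## References

[1] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[2] L. Zhang, Y. Zhao and L. Guo, "Identification and adaptation with binary-valued observations under non-persistent excitation condition," *Automatica*, vol. 138, 110158, 2022.

[3] L. Zhang and L. Guo, "Adaptive identification with guaranteed performance under saturated-observation and non-persistent excitation," arXiv:2207.02422.

[4] L. Zhang and L. Guo, "Asymptotically efficient adaptive identification under saturated output observation," arXiv:2309.09454.

[5] Y. Wang, Y. Zhao and J.-F. Zhang, "Asymptotically efficient quasi-Newton type identification with quantized observations under bounded persistent excitations," arXiv:2309.04984.

[6] X. Li, M. Shao, J.-F. Zhang and Y. Zhao, "Asymptotically efficient projection-free recursive identification with binary-valued observations," arXiv:2612.22214.

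[7] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," in *Proc. 36th Conference on Learning Theory*, 2023, pp. 2095–2113.

[8] L. Guo, "Convergence and logarithm laws of self-tuning regulators," *Automatica*, vol. 31, pp. 435–450, 1995.

[9] F. J. Anscombe, "Fixed-sample-size analysis of sequential observations," *Biometrics*, vol. 10, pp. 89–100, 1954.

[10] N. L. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes," arXiv:1107.3806.

[11] A. Carpentier, C. Vernade and Y. Abbasi-Yadkori, "The elliptical potential lemma revisited," arXiv:2010.10182.

[12] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[13] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.

[14] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.
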